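# Determining the Noise Cost of Nonlinear Gaussian Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

Average-case reductions often need to turn a sample from $\mathcal N(\theta,I_N)$ into a sample from $\mathcal N(f(\theta),\sigma^2I_N)$ without knowing $\theta$, where the link $f$ acts on each coordinate. Existing constructions achieve this by enlarging $\sigma^2$, but they leave open how much enlargement is necessary. We answer this question for $\theta\in[-1,1]^N$ and any fixed total variation error. We prove that (i) squaring has a sharp threshold at $\sigma^2=8\log N$; (ii) a polynomial of degree $k\ge2$ costs $\sigma^2\asymp(\log N)^{k-1}/(\log\log N)^{k-2}$, and only polynomials have polylogarithmic cost; and (iii) for every non-affine continuous link, the upper growth exponent of $\sigma^2$ in $N$ is $(1-2/\varrho)_+$, where $\varrho$ is the order of $f$ as an entire function. The lower bounds hold for all randomized maps, including those that mix coordinates and use unlimited computation. Coordinatewise maps attain them.

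## 1 Introduction

A reduction between two statistical models converts data from the first into data from the second without access to the parameter. Such conversions transfer computational hardness between high-dimensional problems (Berthet & Rigollet, 2013; Ma & Wu, 2015; Brennan et al., 2018). Any noise that the conversion adds weakens the hardness statement obtained.

A basic operation is to apply a function to the unknown mean of a Gaussian. An affine function can simply be applied to the observation. For nonlinear functions, Lou et al. (2025) constructed approximate reductions and used them to establish a computational gap in sparse phase retrieval. Their reductions enlarge the variance, for monomials by a factor polylogarithmic in the inverse error.

This leaves the true cost of the operation undetermined. It is not clear whether the variance must grow with the dimension, whether processing coordinates jointly helps, or which links admit a polylogarithmic cost. We know of no earlier matching lower bounds.

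In this work, we answer all three questions. The least variance $\sigma_N^2$ is governed by the second derivative of $f$, or of a close approximation to $f$, on a complex disc of radius about $\sqrt{\log N/\log\log N}$. The table lists some consequences.

| Link $f$ | Least variance $\sigma_N^2$ |
|---|---|
| affine | $O(1)$ |
| $\theta^2$ | $(8+o(1))\log N$ |
| polynomial of degree $k\ge2$ | $\Theta\big((\log N)^{k-1}/(\log\log N)^{k-2}\big)$ |
| $\sin$, $\exp$ | $\exp\Theta\big(\sqrt{\log N/\log\log N}\big)$ |
| Gaussian distribution function, GELU | $N^{\Theta(1/\log\log N)}$ |
| ReLU, absolute value | $N^{1-o(1)}$ |

## 2 Related Work

Earlier work divides into constructions of reductions and obstructions to them.

**Constructing reductions.** The comparison of experiments goes back to Blackwell (1953) and Le Cam (1964). The rejection kernels of Brennan et al. (2018) convert one pair of distributions into another. Lou et al. (2024, 2025) treat continuous parameter sets by finding a signed kernel and replacing it with a nearby Markov kernel. For a Gaussian source, their signed kernel inverts the heat operator. Our upper bound follows this outline. It adds a saddle-point proof of positivity, which gives the sharp constant, and a moment correction, which gives the $\log\log N$ factors. Moment matching to degree $\log N/\log\log N$ is familiar from functional estimation (Cai & Low, 2011).

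**Obstructions to reductions.** Hansen & Torgersen (1974) compare linear normal experiments. Axelrod et al. (2024) prove lower bounds for sample amplification in product models. Tolle et al. (2026) show that a smooth change of coordinates between non-degenerate Gaussian transition models is affine, by differentiating the log-density and letting the output range over its support. Our Corollary 4 uses a finite-difference version of that argument for randomized maps. Our main lower bound makes the complex-analytic proof of Cramér's (1936) decomposition theorem quantitative. To handle joint processing, we use the conditioning technique of parallel repetition (Raz, 1998; Holenstein, 2009).

## 3 Methods

### 3.1 Gaussian Reductions with a Nonlinear Link

Let $\mathcal I=[-1,1]$. For a continuous $g:\mathcal I\to\mathbb R$, applied coordinatewise, the Le Cam deficiency is

$$
\delta_N(g)=\inf_K\ \sup_{\theta\in\mathcal I^N}\mathrm{TV}\big(K\mathcal N(\theta,I_N),\ \mathcal N(g(\theta),I_N)\big).
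$$

The infimum runs over all Markov kernels from $\mathbb R^N$ to $\mathbb R^N$. Fix an error level $\alpha\in(0,1)$. For a continuous link $f$, define

$$
\sigma_N=\sigma_N(f)=\inf\{\sigma>0:\ \delta_N(f/\sigma)\le\alpha\}.
$$

Adding noise shows that $\delta_N(f/\sigma)$ is nonincreasing in $\sigma$. Discarding the data and returning pure noise shows that $\sigma_N^2=O(N)$.

Throughout, we write

$$
L=\log N,\qquad r=\sqrt{L/\log L},\qquad D(R)=\{z\in\mathbb C:|z|<R\}.
$$

The supremum norm on a set $S$ is $\|\cdot\|_S$. A function is *real holomorphic* if it is holomorphic and real on the real axis.

### 3.2 Theoretical Results

The argument has three steps: (1) reduce the problem to one coordinate; (2) extract a holomorphic approximation of the link from any accurate kernel; and (3) build an accurate kernel from such an approximation.

For Step (1), let $P_\theta=\mathcal N(\theta,1)$ and $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. Define

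$$
h(g)=\inf_K\ \sup_{\theta\in\mathcal I}H(KP_\theta,P_{g(\theta)}),
$$

where $K$ is now a kernel on $\mathbb R$.

**Proposition 1 (Reduction to one coordinate).** *For every continuous $g$ and every $N$,*

$$
1-e^{-Nh(g)^2/4}\ \le\ \delta_N(g)\ \le\ \sqrt N\,h(g).
$$

Step (2) shows that accuracy on $\mathcal I$ constrains the link far outside $\mathcal I$.

**Theorem 2 (Necessity of small complex curvature).** *There is an absolute constant $c>0$ with the following property. For each $\eta>0$ there is $C_\eta$ such that, if $N\ge N_0(\alpha,\eta)$ and $\delta_N(g)\le\alpha$, then some real holomorphic $p$ on $D(cr)$ satisfies*

$$
\|g-p\|_{\mathcal I}\le N^{-1/2+\eta},\qquad \|p''\|_{D(cr)}\le C_\eta/\sqrt L .
$$

Step (3) gives a converse on a disc of the same order.

**Theorem 3 (Sufficiency of small complex curvature).** *For each $\eta\in(0,1)$ there is $A=A(\eta)\ge1$ with the following property. Let $b>0$ and $N\ge N_0(\eta,b)$. Let $p$ be real holomorphic on $D(Ar)$, and assume:*

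- **(A1) Curvature.** $\|p''\|_{D(Ar)}\le(1-\eta)/\sqrt{2L}$.
- **(A2) Slope.** $|p'(0)|\le b/\sqrt L$.

*Then, for every continuous $g$,*

$$
\delta_N(g)\le N^{-\eta/2}+\tfrac12\sqrt N\,\|g-p\|_{\mathcal I}.
$$

*This bound is achieved by applying one explicit kernel independently to each coordinate.*

The proofs are in Apps. A.2–A.4.

## 4 Results

We now fix a continuous link $f$ that is not affine. Constants may depend on $f$ and $\alpha$. The corollaries are proved in App. A.5.

### 4.1 Locating the threshold for squaring

Define the real curvature

$$
\kappa(f)=\sup_{s>0,\ \theta\pm s\in\mathcal I}\frac{|f(\theta+s)-2f(\theta)+f(\theta-s)|}{s^2}\in(0,\infty].
$$

**Corollary 4 (Every nonlinearity costs a logarithm).** *We have $\liminf_N\sigma_N^2/\log N\ge2\kappa(f)^2$. If $f(\theta)=a_2\theta^2+a_1\theta+a_0$, then*

$$
\sigma_N^2=(8a_2^2+o(1))\log N .
$$

The constant does not depend on $\alpha$. Hence, for squaring at variance $u\log N$, the best error tends to one if $u<8$ and to zero if $u>8$.

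### 4.2 Determining the cost of polynomial and other entire links

For entire $f$, write $M_f(R)=\|f''\|_{D(R)}$.

**Corollary 5 (Links of at most Gaussian growth).** *Suppose $f$ is entire and $|f(z)|\le Ce^{C|z|^2}$ for some $C$. There are $c',C'>0$ such that, for all large $N$,*

$$
c'\sqrt L\,M_f(c'r)\ \le\ \sigma_N\ \le\ C'\sqrt L\,M_f(C'r).
$$

*In particular, a polynomial of degree $k\ge2$ has*

$$
\sigma_N^2\asymp\frac{(\log N)^{k-1}}{(\log\log N)^{k-2}} .
$$

For $\sin$ and $\exp$ we have $\log M_f(R)\asymp R$. For the Gaussian distribution function $\Phi$ and the GELU $\theta\Phi(\theta)$ we have $\log M_f(R)\asymp R^2$. These give the corresponding rows of the table.

**Corollary 6 (Only polynomials have polylogarithmic cost).** *If $f$ is not a polynomial, then $\sigma_N/(\log N)^k\to\infty$ for every $k$.*

### 4.3 Determining the exponent of an arbitrary link

If $f$ extends to an entire function, its order is $\varrho=\limsup_{R\to\infty}\log\log\|f\|_{D(R)}/\log R$. Otherwise set $\varrho=\infty$. Let $E_m(f)$ be the error of best uniform approximation of $f$ on $\mathcal I$ by polynomials of degree at most $m$.

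**Corollary 7 (Growth exponent).** *We have*

$$
\limsup_{N\to\infty}\frac{\log\sigma_N^2}{\log N}=
\begin{cases}0,&\varrho\le2,\\ 1-2/\varrho,&2<\varrho\le\infty.\end{cases}
$$

*Moreover, $\sigma_N\ge N^{1/2-o(1)}E_{\lceil r^2\rceil}(f)$.*

The logistic, tanh and softplus links are not entire, so their exponent is one. This is the exponent obtained by discarding the data. For ReLU and the absolute value, Bernstein's (1914) bound $E_m(|\cdot|)\ge c/m$ gives $\sigma_N^2=N^{1-o(1)}$ along the whole sequence.

## 5 Discussion

**Implications for average-case reductions.** A reduction that applies a nonlinear link to arbitrary bounded Gaussian means must lose at least a logarithm in variance. A hardness proof that can afford only polylogarithmic losses can use such a step only for polynomial links. For other links, it must exploit further structure in the means.

**Limitations.** Our lower bounds concern reductions that are valid on the whole cube. They do not exclude cheaper reductions for sparse, low-rank or finitely valued means. We determine the leading constant only for quadratics, and the exponent in Corollary 7 is an upper limit. The results are asymptotic, and we do not analyze the running time of our kernel.

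## A Proofs

### A.1 Setup

**Notation.** Let $Z$ be standard normal with density $\varphi$. For a bounded function $u$, the transform

$$
\mathcal Wu(z)=\int u(x)\varphi(x-z)\,dx
$$

is entire and satisfies $|\mathcal Wu(z)|\le\|u\|_{\mathbb R}\,e^{|z|^2/2}$.

**Divergences.** We use the following standard facts.

- $\mathrm{TV}\le H$, $H^2\le\mathrm{KL}$, and $H(P_u,P_v)\le|u-v|/2$.
- The metric $H$ contracts under kernels. Its square is convex and is subadditive over products.
- Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies.

**Three ellipses.** Let $\mathcal E_R$ be the filled ellipse with foci $\pm1$ and semi-axes $(R\pm R^{-1})/2$. Let $F$ be holomorphic near $\mathcal E_R$, and let $1<s<R$. Hadamard's three-circle theorem, applied to $F((w+w^{-1})/2)$, gives

$$
\|F\|_{\mathcal E_s}\le\|F\|_{\mathcal I}^{1-u}\,\|F\|_{\mathcal E_R}^{u},\qquad u=\frac{\log s}{\log R}.\tag{1}
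$$

### A.2 Step 1: Reduction to one coordinate

*Proof of Proposition 1.* Product kernels give the upper bound. For the lower bound, we may assume $h(g)>0$. Fix $0<h_0<h(g)$.

**A hard prior.** The functions $\theta\mapsto H(KP_\theta,P_{g(\theta)})$ are equicontinuous as $K$ varies. So there is a finite set $\mathcal I_0\subset\mathcal I$ on which each of them has maximum at least $h_0$.

Consider the vectors in $\mathbb R^{\mathcal I_0}$ that dominate $(H^2(KP_\theta,P_{g(\theta)}))_\theta$ for some $K$. They form a convex set that is disjoint from $\{v:\max_\theta v_\theta<h_0^2\}$. A separating hyperplane gives a probability vector $\pi$ on $\mathcal I_0$ with

$$
\sum_\theta\pi(\theta)H^2(KP_\theta,P_{g(\theta)})\ge h_0^2\quad\text{for every kernel }K\text{ on }\mathbb R.\tag{2}
$$

**Conditioning on success.** Take any kernel on $\mathbb R^N$. Let $\mu$ be the law of $(\theta,X,Y)$, where $\theta\sim\pi^{\otimes N}$, $X\sim\mathcal N(\theta,I_N)$, and $Y$ is the output of the kernel. Let $\nu(\theta,dy)=\pi(\theta)P_{g(\theta)}(dy)$, and put

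$$
m=1-\mathrm{TV}(\mu_{\theta Y},\nu^{\otimes N}).
$$

The worst-case error of the kernel is at least $1-m$. It therefore suffices to show $m\le e^{-Nh_0^2/4}$, and we may assume $m>0$.

Reweight $\mu$ by the density of $\mu_{\theta Y}\wedge\nu^{\otimes N}$ with respect to $\mu_{\theta Y}$, and normalize. The resulting law $\tilde\mu$ satisfies $\tilde\mu\le\mu/m$ and $\tilde\mu_{\theta Y}\le\nu^{\otimes N}/m$. Setting $e_i=\mathrm{KL}(\tilde\mu_{\theta_iY_i}\|\nu)$, we obtain

$$
\mathrm{KL}(\tilde\mu\|\mu)\le\log(1/m),\qquad \sum_ie_i\le\log(1/m).
$$

**Extracting scalar kernels.** Let $K_i$ be the conditional law of $Y_i$ given $X_i$ under $\tilde\mu$. Let $\lambda_i(\theta,dx,dy)=\pi(\theta)P_\theta(dx)K_i(dy|x)$, and write $\pi(\cdot|x)$ for the scalar posterior. The chain rule and convexity give

$$
d_i:=\mathrm{KL}(\tilde\mu_{\theta_iX_iY_i}\|\lambda_i)\le\mathrm{KL}(\tilde\mu_{X_i}\|\mu_{X_i})+\mathbb E_{\tilde\mu}\mathrm{KL}\big(\tilde\mu_{\theta_i|X,Y}\,\|\,\pi(\cdot|X_i)\big).
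$$

Both $\mu_X$ and $\mu_{\theta|X,Y}=\bigotimes_i\pi(\cdot|X_i)$ are product measures. Hence

$$
\sum_id_i\le\mathrm{KL}(\tilde\mu_X\|\mu_X)+\mathbb E_{\tilde\mu}\mathrm{KL}(\tilde\mu_{\theta|X,Y}\|\mu_{\theta|X,Y})\le\mathrm{KL}(\tilde\mu\|\mu).
$$

By (2) and the triangle inequality, $h_0\le H((\lambda_i)_{\theta Y},\nu)\le\sqrt{d_i}+\sqrt{e_i}$. Squaring and summing gives $Nh_0^2\le4\log(1/m)$. Finally, let $h_0\uparrow h(g)$. ∎

In particular, $\delta_N(g)\le\alpha$ implies that some kernel $K$ on $\mathbb R$ satisfies

$$
\sup_{\theta\in\mathcal I}H(KP_\theta,P_{g(\theta)})\le C_\alpha N^{-1/2}.\tag{3}
$$

### A.3 Step 2: Holomorphic approximation from a kernel

*Proof of Theorem 2.* Translate the output so that $g(0)=0$, and take $K$ as in (3). For large $N$,

$$
H(P_{g(\theta)},P_0)\le H(P_1,P_0)+2C_\alpha N^{-1/2}<H(P_2,P_0),
$$

so $\|g\|_{\mathcal I}\le2$. Put $\gamma=\min(\eta/8,1/100)$ and $t=\gamma\sqrt L$. All estimates below are uniform in $g$.

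**Two opposite tilts.** Define

$$
w_\pm(y)=e^{\pm ty-t^2/2}\,\mathbf 1\{|y|\le2\sqrt L\},\qquad u_\pm(x)=\int w_\pm(y)\,K(dy|x).
$$

These functions take values in $[0,N^{2\gamma}]$. Gaussian tilting gives

$$
\int w_\pm\,dP_{g(\theta)}=e^{\pm tg(\theta)}\,\mathbb P\big(|Z+g(\theta)\pm t|\le2\sqrt L\big)=e^{\pm tg(\theta)}\big(1-O(N^{-1/2})\big).
$$

Since $e^{2t}=N^{o(1)}$, (3) yields $\mathcal Wu_\pm(\theta)=e^{\pm tg(\theta)}(1+O(N^{-1/2+3\gamma}))$ on $\mathcal I$.

Let $U_+$ and $U_-$ be independent, with densities proportional to $u_+\varphi$ and $u_-\varphi$. Both densities are at most $2N^{2\gamma}\varphi$, and

$$
\log\mathbb Ee^{\theta U_\pm}=\theta^2/2\pm tg(\theta)+O(N^{-1/2+3\gamma}),\qquad\theta\in\mathcal I.\tag{4}
$$

**The sum has nearly Gaussian moments.** Let $U=U_++U_-$, and set

$$
G(z)=\mathbb Ee^{zU}-e^{z^2}=\sum_jG_jz^j.
$$

The link cancels when the two equations in (4) are added, so $\|G\|_{\mathcal I}=O(N^{-1/2+3\gamma})$. The density bound gives $|G(z)|\le5N^{4\gamma}e^{|z|^2}$ on $\mathbb C$.

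Apply (1) with $s=3$ and $R=3^{1/\gamma}$. Since $D(1)\subset\mathcal E_3$, we get $\|G\|_{D(1)}\le N^{-1/2+4\gamma}$ for large $N$. Let $n$ be the largest even integer with $n^{n/2}\le N^{1/2-4\gamma}$. Then $n\sim(1-8\gamma)r^2$, and Cauchy's estimate gives

$$
|G_j|\le n^{-n/2}\quad\text{for all }j.\tag{5}
$$

In particular $|\mathbb EU|\le1$. For even $j$ with $2\le j\le n$,

$$
\mathbb EU^j\le(2j)^{j/2}+j!\,n^{-n/2}\le(4j)^{j/2}.
$$

Put $V_\pm=U_\pm-\mathbb EU_\pm$. By independence, $V_\pm=\mathbb E[U-\mathbb EU\mid U_\pm]$. Jensen's inequality gives $\|V_\pm\|_{L^j}\le4\sqrt j$ for these even $j$. Hence $\|V_\pm\|_{L^j}\le6\sqrt j$ for all integers $1\le j\le n$.

**A zero-free disc.** Define the truncated moment generating functions

$$
\Pi_\pm(z)=\sum_{j=0}^n\frac{\mathbb EV_\pm^j}{j!}z^j .
$$

Using $j^j\le e^jj!$ and then Cauchy–Schwarz,

$$
|\Pi_\pm(z)|\le\sum_{j\ge0}\frac{(10|z|)^j}{\sqrt{j!}}\le\sqrt2\,e^{100|z|^2}.\tag{6}
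$$

Consider $B(z)=e^{z\mathbb EU}\Pi_+(z)\Pi_-(z)-e^{z^2}$. Its Taylor coefficients agree with those of $G$ through degree $n$. By (6), $\|B\|_{D(\sqrt n)}\le e^{202n}$.

Let $c_1=e^{-204}$ and $R_1=c_1\sqrt n$, and take $N$ large enough that $R_1>2$. Use (5) for the low coefficients of $B$ and Cauchy's estimate for the others. On $D(R_1)$ this gives

$$
|B(z)|\le(n+1)c_1^n+e^{202n}\sum_{j>n}c_1^j<e^{-n}\le|e^{z^2}|.
$$

Thus $\Pi_+$ has no zero in $D(R_1)$.

Its logarithm $\Lambda$, with $\Lambda(0)=0$, is therefore real holomorphic there. By (6), $\operatorname{Re}\Lambda\le1+100R_1^2$. The Borel–Carathéodory inequality bounds the $j$th Taylor coefficient of $\Lambda$ by $2(1+100R_1^2)R_1^{-j}$. Hence $\|\Lambda''\|_{D(R_1/2)}\le C$ for an absolute constant $C$.

**Recovering the link.** Let $m_+=\mathbb EU_+$. Jensen's inequality and (4) at $\theta=\pm1$ give $|m_+|\le\sqrt L$. The density bound then gives $\mathbb E|V_+|^j\le2N^{2\gamma}(\sqrt j+\sqrt L)^j$ for every $j$. So, on $\mathcal I$,

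$$
\big|\mathbb Ee^{\theta V_+}-\Pi_+(\theta)\big|\le2N^{2\gamma}\sum_{j>n}\Big(\frac{2e\sqrt L}{n}\Big)^j\le N^{-1/2+6\gamma+o(1)}.
$$

Since $\mathbb Ee^{\theta V_+}\ge1$, the same bound holds for the difference of the logarithms. Define

$$
p(z)=\frac{\Lambda(z)+m_+z-z^2/2}{t}.
$$

By (4), $\|g-p\|_{\mathcal I}\le N^{-1/2+7\gamma}$ for large $N$. Also $|p''|\le(C+1)/(\gamma\sqrt L)$ on $D(R_1/2)$, and this disc contains $D(c_1r/4)$. ∎

### A.4 Step 3: A kernel from a holomorphic approximation

We first construct an approximate inverse of $\mathcal W$ that is nonnegative on the likelihoods we need.

**Lemma 8 (Positive approximate inverse).** *Fix $\beta\in(0,1)$ and $b>0$. Let $n$ be large in terms of $\beta$ and $b$, and put $D=D(512\beta^{-5/2}\sqrt n)$. There is a linear map $T$ from bounded real holomorphic functions on $D$ to Borel functions on $\mathbb R$ such that:*

1. *$T1=1$ and $\|TF\|_{\mathbb R}\le e^{4n}\|F\|_D$.*
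2. *$\|\mathcal WTF-F\|_{\mathcal I}\le e^{5n}n^{-n/2}\|F\|_D$.*
3. *$Te^\ell\ge0$ whenever $\ell$ is real holomorphic on $D$ with $|\ell'(0)|\le b$ and $\|\ell''\|_D\le1-\beta$.*

*Each value $TF(x)$ is the integral of $F$ against a finite complex measure with compact support in $D$.*

*Proof.* Put $a=16\sqrt n/\beta$ and $\tau=8a/\beta^{3/2}$, so that $D=D(4\tau)$.

**Truncated inversion.** Define $I_F(x)=\int_{-\tau}^{\tau}F(x+is)\varphi(s)\,ds$, which is real by symmetry. Set

$$
T_0F(x)=\begin{cases}I_F(x)+\mathbb P(|Z|>\tau)F(0),&|x|\le a,\\ F(0),&|x|>a.\end{cases}
$$

Then $T_01=1$ and $\|T_0F\|_{\mathbb R}\le\|F\|_D$.

**Moment correction.** For a bounded real holomorphic $G$ on $D(\sqrt n)$, let

$$
m_j=n^{-j/2}\,\frac{d^j}{dz^j}\big(e^{z^2/2}G(z)\big)\Big|_{z=0},\qquad0\le j\le n.
$$

Cauchy's estimate gives $|m_j|\le e^{n/2}\|G\|_{D(\sqrt n)}$.

The Legendre polynomials $\mathsf P_k(\xi)=\sum_jc_{kj}\xi^j$ satisfy $\|\mathsf P_k\|_{\mathcal I}=1$ and $\sum_j|c_{kj}|=|\mathsf P_k(i)|\le3^k$. By orthogonality, the polynomial

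$$
\psi=\sum_{k=0}^n\big(k+\tfrac12\big)\Big(\sum_jc_{kj}m_j\Big)\mathsf P_k
$$

has $\int_{-1}^1\xi^j\psi(\xi)\,d\xi=m_j$ for $j\le n$. Define

$$
SG(x)=\frac{\psi(x/\sqrt n)}{\sqrt n\,\varphi(x)}\,\mathbf 1\{|x|\le\sqrt n\}.
$$

Recall that $e^{z^2/2}\mathcal Wu(z)=\int e^{xz}u(x)\varphi(x)\,dx$. It follows that, for large $n$,

$$
\mathcal WSG-G=O(z^{n+1})\ \text{ at }z=0,\qquad\|SG\|_{\mathbb R}\le e^{3n}\|G\|_{D(\sqrt n)}.\tag{7}
$$

Now set

$$
TF=T_0F+S(F-\mathcal WT_0F).
$$

Property 1 follows from (7). The function $\mathcal WTF-F$ vanishes to order $n+1$ at zero and is bounded by $e^{5n}\|F\|_D$ on $D(\sqrt n)$. The Schwarz lemma gives property 2. Cauchy's formula gives the integral representation.

It remains to prove property 3. Let $F=e^\ell$, scaled so that $\ell(0)=0$. In the rest of this proof, constants depend only on $\beta$ and $b$. The assumptions give

$$
|\ell(\zeta)|\le b^2/\beta+(1-\beta/2)|\zeta|^2/2,\qquad\zeta\in D.\tag{8}
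$$

**The main term is positive.** Fix $|x|\le a$, and put $\Psi(\zeta)=\ell(\zeta)+(\zeta-x)^2/2$. For any real $u$ with $|u|\le2a/\beta$,

$$
I_F(x)=\frac1{i\sqrt{2\pi}}\int_{u-i\tau}^{u+i\tau}e^{\Psi(\zeta)}\,d\zeta+O(e^{-9a^2/\beta^2}).\tag{9}
$$

Indeed, the formula is exact for $u=x$. When the contour is shifted, (8) gives on the horizontal sides

$$
\operatorname{Re}\Psi\le C+6.5\,a^2/\beta^2-\beta\tau^2/4=C-9.5\,a^2/\beta^2 .
$$

On the real axis $\Psi''\in[\beta,2]$. So $\Psi$ has a real critical point $z_0$ with $|z_0|\le(|x|+b)/\beta\le2a/\beta$. Let $v=\Psi''(z_0)$.

We have $\operatorname{Re}\Psi''\ge\beta$ on $D$. Cauchy's estimate gives $|\Psi'''|\le1/\tau$ on $D(2\tau)$. Hence, for $|s|\le\tau$, the difference $\Psi(z_0+is)-\Psi(z_0)$ has real part at most $-\beta s^2/2$ and equals $-vs^2/2+O(|s|^3/\tau)$. Its exponential therefore differs from $e^{-vs^2/2}$ by $O(|s|^3e^{-\beta s^2/2}/\tau)$. Taking $u=z_0$ in (9) gives

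$$
I_F(x)=e^{\Psi(z_0)}\big(v^{-1/2}+O(1/\tau)\big)+O(e^{-9a^2/\beta^2}).
$$

By (8), $\Psi(z_0)\ge-C-z_0^2/2\ge-C-2a^2/\beta^2$, so the first term dominates. For large $n$ we conclude that

$$
T_0F>0\ \text{ on }\mathbb R,\qquad T_0F\ge e^{-n/\beta^2}\ \text{ on }[-\sqrt n,\sqrt n].\tag{10}
$$

**The correction is smaller.** Let $|z|\le\sqrt n$. Take $u=a/2$ in (9), multiply by $\varphi(x-z)$, and integrate over $|x|\le a$. The error in (9) and the remaining parts of $T_0F$ contribute $O(e^{-a^2/8})$. We obtain

$$
\mathcal WT_0F(z)=J_+(a/2)-J_-(a/2)+O(e^{-a^2/8}),
$$

where

$$
J_\pm(u)=\frac1{2\pi i}\int_{u-i\tau}^{u+i\tau}F(\zeta)\,e^{(\zeta^2-z^2)/2\pm a(\zeta-z)}\,\frac{d\zeta}{\zeta-z}.
$$

At a point $\zeta=u+is$ with $|\zeta-z|\ge1$, (8) bounds the integrand by

$$
C\exp\big(u^2\pm au-\beta s^2/4+a\sqrt n+n/2\big).
$$

Since $a\ge16\sqrt n$, both $J_-(a/2)$ and $J_+(-a/2)$ are $O(e^{-a^2/8})$.

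Move the contour of $J_+$ from $a/2$ to $-a/2$. This picks up the residue $F(z)$. The same bound shows that the horizontal sides contribute $O(e^{-a^2/8})$. Thus

$$
\|F-\mathcal WT_0F\|_{D(\sqrt n)}=O(e^{-a^2/8})=O(e^{-32n/\beta^2}).
$$

By (7), the correction $S(F-\mathcal WT_0F)$ is $O(e^{3n-32n/\beta^2})$. It is supported on $[-\sqrt n,\sqrt n]$, so (10) proves property 3. ∎

*Proof of Theorem 3.* Translate the output so that $p(0)=0$. Apply Lemma 8 with $\beta=\eta/2$, slope bound $3b$, and $n=\lceil6r^2\rceil$. Take $A=1536\beta^{-5/2}$, so that $D\subset D(Ar)$. With these choices,

$$
e^n=N^{o(1)},\qquad n^{-n/2}=N^{-3+o(1)}.
$$

By (A1) and (A2), $\|p'\|_D=O(r/\sqrt L)$ and $M:=\|p\|_D=O(r^2/\sqrt L)=o(\sqrt L)$. Consequently $\|(p^2)''\|_D=O(r^2/L)=o(1)$.

**A signed kernel.** Define

$$
F_y(z)=\varphi(y-p(z))=\varphi(y)e^{\ell_y(z)},\qquad\ell_y=yp-p^2/2,\qquad k(y|x)=TF_y(x).
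$$

For every $y_0\ge0$,

$$
\int_{|y|\ge y_0}\|F_y\|_D\,dy\le\int_{|y|\ge y_0}\varphi(y)e^{M|y|+M^2/2}\,dy=2e^{M^2}\,\mathbb P(Z\ge y_0-M).\tag{11}
$$

We have $\int F_y(z)\,dy=1$ for all $z\in D$. Fubini's theorem therefore gives $\int k(y|x)\,dy=T1(x)=1$. Property 2 and (11) with $y_0=0$ give

$$
\sup_{\theta\in\mathcal I}\int\Big|\int k(y|x)\varphi(x-\theta)\,dx-\varphi(y-p(\theta))\Big|\,dy\le N^{-3+o(1)}.\tag{12}
$$

**Removing the negative part.** Now let $y_0=(1+\eta/2)\sqrt{2L}$. For $|y|\le y_0$ we have $|\ell_y'(0)|\le3b$ and

$$
\|\ell_y''\|_D\le(1+\eta/2)(1-\eta)+o(1)\le1-\beta.
$$

By property 3, $k(y|x)\ge0$ for these $y$ and all $x$. Property 1 and (11) then give

$$
\sup_x\int k^-(y|x)\,dy\le N^{-(1+\eta/2)^2+o(1)}\le N^{-1-\eta+o(1)}.
$$

Let $K(\cdot|x)$ be the normalized positive part of $k(\cdot|x)$. Its $L^1$ distance from $k(\cdot|x)$ is at most $2\int k^-(y|x)\,dy$. Together with (12), this gives

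$$
\sup_{\theta\in\mathcal I}\mathrm{TV}(KP_\theta,P_{p(\theta)})\le N^{-1-\eta/2}
$$

for large $N$. Applying $K$ to each coordinate costs at most $N^{-\eta/2}$. Replacing $p$ by $g$ in the target costs at most $\frac12\sqrt N\|g-p\|_{\mathcal I}$. ∎

### A.5 Consequences for a fixed link

*Proof of Corollary 4.* Fix $\theta$ and $s$ with $\Delta=f(\theta+s)-2f(\theta)+f(\theta-s)\ne0$. Fix $0<u<v<1$, and set

$$
\sigma=u\sqrt{2L}\,|\Delta|/s^2,\qquad g=f/\sigma.
$$

Suppose that $\sigma_N<\sigma$ for infinitely many $N$. For those $N$, take $K$ as in (3).

Let $y=-\operatorname{sign}(\Delta)\,v\sqrt{2L}$ and $J=[y,y+1]$. Since $\|g\|_{\mathcal I}=O(L^{-1/2})$, we have uniformly in $\theta'\in\mathcal I$

$$
P_{g(\theta')}(J)=P_0(J)\,e^{yg(\theta')+o(1)}=N^{-v^2+o(1)}.
$$

Any two laws satisfy $|\sqrt{\mu(J)}-\sqrt{\nu(J)}|\le H(\mu,\nu)$. As $v<1$, (3) gives $KP_{\theta'}(J)=P_0(J)e^{yg(\theta')+o(1)}$ as well.

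On the other hand, $\varphi(x-\theta)^2=e^{s^2}\varphi(x-\theta-s)\varphi(x-\theta+s)$. By Cauchy–Schwarz,

$$
KP_\theta(J)^2\le e^{s^2}\,KP_{\theta+s}(J)\,KP_{\theta-s}(J).
$$

Taking logarithms gives $-y\Delta/\sigma\le s^2+o(1)$. The left side equals $(v/u)s^2$, which is a contradiction. Letting $u\uparrow1$ and optimizing over $\theta$ and $s$ proves the lower bound.

For a quadratic, $\kappa(f)=2|a_2|$. Theorem 3 with $p=g=f/\sigma$ and $\sigma=2|a_2|\sqrt{2L}/(1-\eta)$ gives the matching upper bound as $\eta\downarrow0$. ∎

For the remaining lower bounds, put $\sigma=2\sigma_N$, which tends to infinity by Corollary 4. Apply Theorem 2 to $f/\sigma$ and multiply by $\sigma$. This gives a real holomorphic $q$ on $D(cr)$ with

$$
\|f-q\|_{\mathcal I}\le\sigma N^{-1/2+\eta},\qquad\|q''\|_{D(cr)}\le C_\eta\,\sigma/\sqrt L.\tag{13}
$$

*Proof of Corollary 5.* For the upper bound, apply Theorem 3 with $\eta=1/2$ and $p=g=f/(4\sqrt L\,M_f(Ar))$. Condition (A2) holds because $M_f(Ar)\ge M_f(1)>0$.

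For the lower bound, use the growth assumption to choose $c_2\in(0,\min(c,1)]$ such that $R=c_2r$ satisfies

$$
\|f\|_{D(R)}+\sqrt L\,M_f(R)\le e^{r^2/20}
$$

for large $N$. If $\sigma\ge e^{r^2/20}$, the bound follows immediately.

Otherwise, (13) with $\eta=1/8$ gives $\|f-q\|_{\mathcal I}\le N^{-1/4}$. The values $q(0)$ and $q(1)$ are then bounded. Integrating the bound on $q''$ twice gives $\|q\|_{D(R)}=O(\sigma r^2)$, so $\|f-q\|_{D(R)}\le e^{r^2/10}$.

Apply (1) with $s=R/2$. Here $D(R/5)\subset\mathcal E_{R/2}$ and $\mathcal E_R\subset D(R)$, while $1-u=\log2/\log R\ge1/\log L$. Therefore

$$
\|f-q\|_{D(R/5)}\le e^{-r^2/4+r^2/10}\to0.
$$

Cauchy's estimate and (13) give $M_f(R/6)\le C\sigma/\sqrt L+o(1)$. Since $M_f(R/6)\ge M_f(1)>0$, the last term can be absorbed.

For a polynomial of degree $k$, $M_f(R)\asymp R^{k-2}$, which gives the stated order. ∎

*Proof of Corollary 6.* Fix $k\ge2$. Since $f$ is not a polynomial, it has a nonzero divided difference at some $k+1$ points of $\mathcal I$. The same divided difference of $q$ equals $q^{(k)}(\xi)/k!$ for some $\xi\in\mathcal I$. By (13) with $\eta=1/4$ and Cauchy's estimate,

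$$
1\le C_{f,k}\,\sigma\,\big(N^{-1/4}+L^{-1/2}r^{2-k}\big).
$$

Thus $\sigma_N\ge c_{f,k}\sqrt L\,r^{k-2}$ for all large $N$. Since $k$ is arbitrary, the claim follows. ∎

*Proof of Corollary 7.* Put $m=\lceil r^2\rceil$. Then $m^m=N^{1+o(1)}$ and $e^m=N^{o(1)}$.

**Lower bound.** By (13), the $j$th Taylor coefficient of $q$ is $O(\sigma(cr)^{2-j})$ for $j\ge2$. Truncating $q$ at degree $m$ therefore changes it on $\mathcal I$ by at most $\sigma N^{-1/2+o(1)}$. As $\eta$ is arbitrary,

$$
E_m(f)\le\sigma_N\,N^{-1/2+o(1)}.\tag{14}
$$

This is the second assertion.

The upper limit in the first assertion is nonnegative by Corollary 4. Suppose it is smaller than $1-2/\lambda$ for some $\lambda\in(2,\infty)$. Take $N=j^j$, for which $m\le j$. Then (14) gives $E_j(f)\le j^{-j/\lambda}$ for large $j$.

The Chebyshev coefficient of $f$ of index $j+1$ is at most $2E_j(f)$ in absolute value. The $j$th Chebyshev polynomial is bounded by $(2|z|+1)^j$ on $\mathbb C$. So the Chebyshev series extends $f$ to an entire function of order at most $\lambda$. This proves the lower bound on the exponent.

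**Upper bound.** If $\varrho=\infty$, use $\sigma_N^2=O(N)$. Otherwise fix $\lambda>\max(\varrho,2)$. The Taylor coefficients of $f$ satisfy $|f_j|\le Cj^{-j/\lambda}$. Hence its Taylor polynomial $f_{[m]}$ of degree $m$ satisfies

$$
\|f-f_{[m]}\|_{\mathcal I}\le N^{-1/\lambda+o(1)}.
$$

For $1\le j\le m$,

$$
j^{-j/\lambda}r^j\le m^{j(1/2-1/\lambda)}(m/j)^{j/\lambda}\le m^{m(1/2-1/\lambda)}e^m.
$$

With $A=A(1/2)$, it follows that $\|f_{[m]}''\|_{D(Ar)}\le N^{1/2-1/\lambda+o(1)}$.

For $\varepsilon>0$, put $\bar\sigma=N^{1/2-1/\lambda+\varepsilon}$. Theorem 3 with $\eta=1/2$ and $p=f_{[m]}/\bar\sigma$ gives

$$
\delta_N(f/\bar\sigma)\le N^{-1/4}+N^{-\varepsilon+o(1)}\to0.
$$

Letting $\varepsilon\downarrow0$ and $\lambda\downarrow\max(\varrho,2)$ completes the proof. ∎
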